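# Detecting Competition from the Data of Sellers that Learn One-Parameter Monopoly Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooper, Homem-de-Mello, and Kleywegt (2015) showed that competing sellers who estimate monopoly demand models can settle at prices where those models predict mean demand correctly. We determine how far this agreement between model and data can be strengthened. We assume linear demand, normal noise, and sellers who follow either of that paper's one-parameter learning rules without experimenting. For an explicit constant $\mathcal I\ge0$, we prove the following. If $\mathcal I>0$, then as $\delta\downarrow0$ every test with false alarm probability $\delta$ needs $\delta^{-1/\mathcal I+o(1)}$ periods to reject the monopoly model, and a single family of tests attains this bound. For a seller in that paper's simulated duopoly, the exponent is exactly 14. If $\mathcal I=0$, then even an infinite record cannot identify competition with certainty. For every $n\ge2$ we construct a market with $n$ sellers, known intercepts, and independent shocks in which prices converge to the cooperative solution and $\mathcal I=0$ for $n-1$ sellers. With known intercepts and a nonsingular noise covariance, $n-1$ cannot be improved to $n$.

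## 1 Introduction

A seller that leaves its competitors out of its demand model may hope to be warned by its own records. If the omission matters, forecast errors should eventually show a pattern, and the seller can then replace the model.

Cooper, Homem-de-Mello, and Kleywegt (2015), hereafter CHK, showed that the simplest warning does not come. Their sellers repeatedly fit monopoly models and charge the prices that those models recommend. The estimators have the *demand consistency property*: at the limit prices, predicted and actual mean demand agree. This holds even when the limit is the cooperative solution and each seller would gain from a price cut.

Demand consistency concerns one moment of the data, and a careful seller can examine much more. Can the property be improved to say that the wrong model survives every statistical test? If not, how long does the model survive? Does it help to see the competitors' records?

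We answer these questions for linear demand with normal noise, in the two settings in which CHK allow random demand: known slope and known intercept. Evidence against the monopoly model accumulates like $\mathcal I\log T$ over $T$ periods, for a constant $\mathcal I$ that we compute. This gives a lower bound on the time to detection, and we show that its exponent is attained. It also shows that, at a fixed false alarm probability, cross-price effects of small size $\theta$ take at least $\exp(c/\theta^2)$ periods to detect.

With known intercepts, $\mathcal I$ can vanish for particular noise variances, however strong the competition. A seller's infinite record then has the same events of probability zero as that of a true monopolist. This can happen to all sellers but one. With a nonsingular noise covariance, it cannot happen to all of them.

Section 2 sets out the model, and Section 3 discusses earlier work. The bounds and examples are in Section 4, and Section 5 describes their limitations. The lemmas are proved in the Appendix.

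## 2 Preliminaries and Overview of Results

There are $n\ge2$ sellers. In period $k+1$, seller $i$ charges $p_i^k$ and observes
$$d_i^{k+1}=\beta_{i,0}+\sum_{j=1}^n\beta_{i,j}p_j^k+\varepsilon_i^{k+1},\qquad k=0,1,\dots$$
The vectors $\varepsilon^k$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ is positive definite and $\sigma_i^2:=\Sigma_{ii}$. We assume that $\beta_{i,0}>0$, $\beta_{i,i}<0$, and $\beta_{i,j}\ge0$ for $j\ne i$. We also assume that $B:=(\beta_{i,j})_{i,j\ge1}$ is irreducible and that $Bp<0$ for some $p>0$. For $n=2$, these conditions on the coefficients are those of CHK with both cross-price effects positive.

A market is *symmetric* if $\beta_{i,0}=\beta_0$, $\beta_{i,i}=-\beta$, and $\beta_{i,j}=\theta\beta/(n-1)$ for $j\neq i$, where $\theta\in(0,1)$. This places no restriction on $\Sigma$.

**Modeling Error with Learning.** Each seller estimates one parameter $\alpha_i$. In the *known slope* case, each seller's model is $\alpha_i+\beta_{i,i}p_i$, and
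$$\widehat\alpha_i^{k+1}=\max\Big\{0,\ \frac{k\widehat\alpha_i^k+d_i^{k+1}-\beta_{i,i}p_i^k}{k+1}\Big\},\qquad p_i^k=-\frac{\widehat\alpha_i^k}{2\beta_{i,i}}. \tag{1}$$
In the *known intercept* case, each seller's model is $\beta_{i,0}+\alpha_ip_i$, and
$$\widehat\alpha_i^{k+1}=\min\Big\{-b_i,\ \frac{k\widehat\alpha_i^k+(d_i^{k+1}-\beta_{i,0})/p_i^k}{k+1}\Big\},\qquad p_i^k=-\frac{\beta_{i,0}}{2\widehat\alpha_i^k}. \tag{2}$$
These are the rules of Sections 4.1 and 4.2 of CHK. The initial estimates are fixed, with $\widehat\alpha_i^0\ge0$ in (1) and $\widehat\alpha_i^0\le-b_i$ in (2).

**Limit Models and Residuals.** We use the following notation for the two cases.

- Under (1), $p^\infty>0$ is the Nash equilibrium, $s_i:=-\beta_{i,i}$, $w_i:=1/(2s_i)$, and $\alpha_i^\infty:=2s_ip_i^\infty$.
- Under (2), $p^\infty>0$ solves $(Bp)_i=-\beta_{i,0}/2$ for all $i$, and $s_i:=\beta_{i,0}/(2p_i^\infty)$, $w_i:=1/s_i$, and $\alpha_i^\infty:=-s_i$. We assume that $0<b_i<s_i$.

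In both cases, the model with parameter $\alpha_i^\infty$ is $s_i(2p_i^\infty-p_i)$, and it gives the correct mean demand at $p^\infty$. Its residuals $\xi_i^{k+1}:=d_i^{k+1}-s_i(2p_i^\infty-p_i^k)$ satisfy
$$\xi^{k+1}=(B+\operatorname{diag}s)(p^k-p^\infty)+\varepsilon^{k+1}. \tag{3}$$
A seller's first $T$ residuals determine its first $T$ observations, and conversely. We write $P$ for the law of $(\xi^k)_{k\ge1}$ and put $S^k:=\xi^1+\dots+\xi^k$.

**Tests.** An observer sees the prices and demands of a nonempty set $J$ of sellers. The case $J=\{i\}$ is a seller checking its own model, and $J=\{1,\dots,n\}$ is an auditor with all records.

For $\alpha\in\mathbb R^J$, let $P_\alpha$ be the law of these data when the sellers in $J$ use the same pricing rules but their monopoly models are correct, with parameter $\alpha$ and $N(0,\Sigma_J)$ noise. Here $\Sigma_J$ is the principal submatrix indexed by $J$.

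A *test of level $\delta$* is a stopping time $\tau$ of the observer's data such that
$$P_\alpha(\tau<\infty)\le\delta\quad\text{for all }\alpha.$$
The monopoly models are rejected at time $\tau$. Tests with a fixed sample size are included. Our lower bounds use this constraint only at $\alpha^\infty$, so they also apply to tests designed with knowledge of the true market.

**The Information Rate.** Let $M:=(B+\operatorname{diag}s)\operatorname{diag}w$. Every eigenvalue of $M$ has real part less than $1/2$. Under (1), $M$ is nonnegative and irreducible, and $Bp<0$ implies that its Perron root is below $1/2$. Under (2), $M$ is similar to the matrix $L$ with entries
$$L_{ij}:=\beta_{j,0}M_{ij}/\beta_{i,0}=2(B+\operatorname{diag}s)_{ij}\,p_j^\infty/\beta_{i,0}.$$
This matrix has nonnegative off-diagonal entries and zero row sums, so it generates an irreducible Markov chain.

For $z=\frac12+\mathrm i\omega$, let $G(z):=(I-M/z)^{-1}$ and
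$$f_J(\omega):=\Sigma_J^{-1/2}\,[G(z)\Sigma G(z)^*]_J\,\Sigma_J^{-1/2}.$$
Define
$$\mathcal I_J:=\frac1{4\pi}\int_{-\infty}^\infty\big(\operatorname{tr}f_J(\omega)-|J|-\log\det f_J(\omega)\big)\,d\omega. \tag{4}$$
The integrand is continuous, nonnegative, and $O(\omega^{-2})$. Thus $\mathcal I_J$ is finite, and it is zero exactly when $f_J\equiv I$. We write $f_i$ and $\mathcal I_i$ when $J=\{i\}$.

**Overview of Main Results.** Theorem 1 identifies $1/\mathcal I_J$ as the exponent of the time to detection. Theorem 2 gives a lower bound at a fixed level under weak competition. Theorem 3 constructs markets with $\mathcal I_i=0$.

For example, consider the duopoly simulated in Figure 4 of CHK, which is symmetric with $\theta=0.6$ and has i.i.d. normal shocks. As $\delta\downarrow0$, the best test takes $\delta^{-\gamma+o(1)}$ periods, with $\gamma$ as follows.

| Learning rule | One seller's record | Both records |
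|---|---|---|
| Known slope | $\approx34.8$ | $64/9$ |
| Known intercept | $14$ | $14/9$ |

With known intercepts, multiplying the competitor's noise variance by $11/3$ changes the entry 14 to $\infty$.

## 3 Literature Review

Learning with monopoly models in a duopoly goes back to Kirman (1975). CHK proved convergence under (1) for two sellers, and under (2) for two symmetric sellers. Recent work studies limit prices after an initial exploration phase (Baek et al. 2026), under continuing exploration (Wu and Zeevi 2026), and under correlated experiments (Light and Wang 2026). These papers concern the prices and revenues that result from a wrong model. Our subject is the time needed to refute it.

Bray and Savin (1986) asked whether learning agents would detect their own misspecification, and examined standard diagnostics by simulation. Cho and Kasa (2015) study agents who test and replace models, and Besbes et al. (2010) test a demand model by the quality of its decisions. The closest quantitative work is Christopeit and Massmann (2018). In a scalar, fully observed linear learning model, they find that least squares estimates of structural parameters can converge at rate $\sqrt{\log T}$. The logarithmic time scale is therefore known. We add sharp bounds over all tests, for a nonlinear system in which competitors may be unobserved, and markets in which even the logarithmic term vanishes.

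Hartline et al. (2024) develop audits for pricing algorithms that randomize. Xu et al. (2026) observe that bidders can defeat single-bidder audits by coupling their bids while preserving the marginal distributions. In our symmetric examples the shocks are independent, no seller tries to hide, and prices rise to the cooperative level.

Our tools are classical. Formula (4) is the Gaussian divergence rate (Pinsker 1964), used on a logarithmic time scale. We also use Kalman filtering and spectral factorization (Kailath et al. 2000), a Kakutani-type criterion for equivalence of measures (Shiryaev 1996, Section VII.6), and martingale tests of power one (Robbins 1970). Cancellations related to Theorem 3 appear in the insider trading models of Föllmer et al. (1999).

## 4 Detection of Some Misspecified Models

### 4.1 Bounds Common to Both Cases

**Theorem 1.** *Under the assumptions of Section 2, the following hold for either learning rule and every $J$.*

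*(a) If $\mathcal I_J>0$ and $0<\gamma<1/\mathcal I_J$, then $\sup_\tau P(\tau\le\delta^{-\gamma})\to0$ as $\delta\downarrow0$. The supremum is over all tests of level $\delta$.*

*(b) There are tests $\tau_\delta$ of level $\delta$, constructed only from $\Sigma_J$ and the coefficients known to the sellers in $J$, with the following property. If $\mathcal I_J>0$, then $P(\tau_\delta<\infty)=1$, and $P(\tau_\delta\le\delta^{-\gamma})\to1$ as $\delta\downarrow0$ for every $\gamma>1/\mathcal I_J$.*

*(c) If $\mathcal I_J=0$, then the law of the observer's infinite record is equivalent to $P_{\alpha^\infty}$, that is, the two have the same null sets. Hence no test of level $\delta<1$ rejects with probability one, and $\sup_\tau P(\tau<\infty)\to0$ as $\delta\downarrow0$.*

The next result applies at conventional levels such as $\delta=0.05$.

**Theorem 2.** *Let $\beta_{i,j}=\theta\bar\beta_{i,j}$ for distinct sellers $i,j$, and hold all other primitives fixed. Under (2), suppose that $b_i<-\beta_{i,i}$. There is a function $e(\theta)$, tending to zero as $\theta\downarrow0$, such that for all small $\theta$, all $T\ge1$, and every test of any level $\delta$,*
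$$P(\tau\le T)\le\delta+\sqrt{\tfrac12\mathcal I_J\log T}+e(\theta).$$
*Moreover, $\mathcal I_J=O(\theta^2)$. Under (1) with diagonal $\Sigma$, $\mathcal I_i=O(\theta^4)$.*

Thus a test whose power exceeds its level by a fixed amount needs at least $\exp(c/\theta^2)$ periods. In the last case it needs at least $\exp(c/\theta^4)$ periods.

**Intuition and Intermediate Results.** A competitor's price is informative only through its movements. In period $k$ its distance from the limit is of order $k^{-1/2}$, so that period supplies information of order $1/k$. The nonlinear terms in the pricing rules are much smaller, and their squares are summable. This allows us to replace $P$ by the law $Q$ of the linear system
$$\xi^1=\varepsilon^1,\qquad \xi^{k+1}=MS^k/k+\varepsilon^{k+1}\quad(k\ge1). \tag{5}$$

**Lemma 1.** *The laws $P$ and $Q$ are equivalent, and $p^k\to p^\infty$ with probability one. In the setting of Theorem 2, the total variation distance between $P$ and $Q$ tends to zero as $\theta\downarrow0$.*

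Let $x^k:=\Sigma_J^{-1/2}\xi_J^k$. These vectors are i.i.d. $N(0,I)$ under $P_{\alpha^\infty}$. Let $\Lambda_T$ be the log-likelihood ratio of $x=(x^1,\dots,x^T)$ for $Q$ against $P_{\alpha^\infty}$.

**Lemma 2.** *We have $\mathbb E_Q\Lambda_T=\mathcal I_J\log T+O(1)$ and $\operatorname{Var}_Q\Lambda_T=O(\log T)$. In the setting of Theorem 2, the $O(1)$ term is $O(\theta^2)$ uniformly in $T$.*

The observer cannot compute $\Lambda_T$ without knowing the market, but can approximate it. For a polynomial $\varphi$ whose coefficients are rational $|J|\times|J|$ matrices, let
$$(A_\varphi x)^1:=0,\qquad (A_\varphi x)^{k+1}:=\frac1k\sum_{j=1}^k\varphi(j/k)x^j,\qquad \ell_T^\varphi(x):=\langle A_\varphi x,x\rangle-\tfrac12\|A_\varphi x\|^2.$$
The inner product and norm are Euclidean over the first $T$ periods.

**Lemma 3.** *For every $\eta>0$ there is such a $\varphi$ for which, for every constant $c$,*
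$$Q\Big(\inf_{\|y\|\le c}\ell_T^\varphi(x+y)\ge(\mathcal I_J-\eta)\log T\Big)\to1\quad\text{as }T\to\infty.$$

**Proof of Theorem 1.** By Lemma 1, any sequence of events whose $Q$-probabilities tend to zero also has $P$-probabilities tending to zero.

(a) Let $T=\lfloor\delta^{-\gamma}\rfloor$ and choose $c\in(\gamma\mathcal I_J,1)$. A change of measure shows that every test of level $\delta$ satisfies
$$Q(\tau\le T)\le\delta^{1-c}+Q\big(\Lambda_T>c\log(1/\delta)\big).$$
The right side does not depend on the test. It tends to zero by Lemma 2 and Chebyshev's inequality.

(b) Enumerate the polynomials as $\varphi_1,\varphi_2,\dots$. Let $x^k(\alpha)$ be the residual of the monopoly models with parameter $\alpha$, multiplied by $\Sigma_J^{-1/2}$. Let $\tau^\alpha$ be the first $T$ at which either
$$\ell_T^{\varphi_r}(x(\alpha))\ge\log(2^{r+1}/\delta)\quad\text{for some }r\le T, \tag{6}$$
or
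$$\Big\|\sum_{k\le T}x^k(\alpha)\Big\|_\infty^2\ge2T\log\frac{4|J|T(T+1)}\delta. \tag{7}$$
Under $P_\alpha$, each $\exp\ell_T^\varphi(x(\alpha))$ is a martingale with mean one. The maximal inequality shows that (6) ever occurs with probability at most $\delta/2$. Normal tail bounds give the same for (7).

Put $\tau_\delta:=\sup_\alpha\tau^\alpha$. The set $\{\alpha:\tau^\alpha\le T\}$ is closed, so the supremum can be taken over rational $\alpha$. Hence $\tau_\delta$ is a stopping time, and it has level $\delta$.

Given $\gamma>1/\mathcal I_J$, choose $\gamma'\in(0,\gamma)$ and $\eta>0$ with $\gamma'(\mathcal I_J-\eta)>1$. Let $T=\lceil\delta^{-\gamma'}\rceil$ and $T'=\lfloor\delta^{-\gamma}\rfloor$. Replacing $\alpha^\infty$ by $\alpha$ changes the $k$th residual of seller $i$ by $\alpha_i^\infty-\alpha_i$ under (1), and by $(\alpha_i^\infty-\alpha_i)p_i^{k-1}$ under (2). In the latter case, prices are bounded by $\beta_{i,0}/(2b_i)$ and have positive limits.

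If $\|\alpha-\alpha^\infty\|\le T^{-1/2}$, then $\|x(\alpha)-x\|$ over the first $T$ periods is bounded by a constant. By Lemma 3, with probability tending to one, (6) holds at time $T$ for all such $\alpha$.

For all other $\alpha$ simultaneously, with probability tending to one,
$$\frac1{\sqrt{T'}}\Big\|\sum_{k\le T'}x^k(\alpha)\Big\|_\infty\ge c'\sqrt{T'/T}-\frac1{\sqrt{T'}}\Big\|\sum_{k\le T'}x^k\Big\|_\infty,$$
where $c'>0$ is constant. The last term is bounded in probability by (A–2) and Lemma 1. The first term on the right grows as a power of $1/\delta$, whereas (7) requires only a multiple of $\sqrt{\log(1/\delta)}$. Thus (7) holds at time $T'$ for all these $\alpha$, with probability tending to one.

It follows that $P(\tau_\delta\le T')\to1$. Since $\tau_\delta$ is nonincreasing in $\delta$, each $\tau_\delta$ is finite with probability one.

(c) The relative entropies $\mathbb E_Q\Lambda_T$ are bounded. Hence the $Q$-law of $(x^k)_{k\ge1}$ is absolutely continuous with respect to its $P_{\alpha^\infty}$-law. Two Gaussian laws are either equivalent or mutually singular (the Feldman–Hájek theorem), so these laws are equivalent. Lemma 1 completes the proof. □

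**Proof of Theorem 2.** Pinsker's inequality gives $Q(\tau\le T)\le\delta+(\mathbb E_Q\Lambda_T/2)^{1/2}$. The bound follows from Lemmas 1 and 2.

Since $M=O(\theta)$, we have $f_J-I=O(\theta/|z|)$. The integrand in (4) is $O(\|f_J-I\|^2)$, so $\mathcal I_J=O(\theta^2)$. Under (1), $M$ has zero diagonal, and hence $G_{ii}=1+O(\theta^2/|z|^2)$. For diagonal $\Sigma$ this gives
$$f_i=\sum_j|G_{ij}|^2\sigma_j^2/\sigma_i^2=1+O(\theta^2/|z|^2),$$
so $\mathcal I_i=O(\theta^4)$. □

To evaluate (4), we use partial fractions and the integrals
$$\int_{\mathbb R}\frac{d\omega}{\omega^2+c^2}=\frac\pi c,\qquad\int_{\mathbb R}\log\frac{\omega^2+a^2}{\omega^2+c^2}\,d\omega=2\pi(a-c)\qquad(a,c>0).$$
In particular,
$$f=\frac{\omega^2+a^2}{\omega^2+c^2}\quad\Longrightarrow\quad\frac1{4\pi}\int_{\mathbb R}(f-1-\log f)\,d\omega=\frac{(a-c)^2}{4c}. \tag{8}$$
For example, consider a symmetric market with $\Sigma=\sigma^2I$, and let $\lambda_r$ be the eigenvalues of $M$. For the auditor, the eigenvalues of $f_J$ are $|z|^2/|z-\lambda_r|^2$, so $\mathcal I_J=\sum_r\lambda_r^2/(2-4\lambda_r)$. When $n=2$ and $\theta=0.6$, the $\lambda_r$ are $\pm0.3$ under (1) and $0,-3$ under (2). This gives the last column of the table in Section 2.

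### 4.2 The Case with Known Slope

**Proposition 1.** *Suppose that the sellers use (1).*

*(a) In a duopoly with sellers $i,j$, let $\theta:=\sqrt{\beta_{1,2}\beta_{2,1}/(\beta_{1,1}\beta_{2,2})}$. Let $a_i\sigma_i$ be the standard deviation of $\varepsilon_i+\beta_{i,j}\varepsilon_j/|\beta_{j,j}|$. Then*
$$\mathcal I_i=\frac1{16}\Big[(a_i-1)^2+\frac{(a_i-1+\theta^2)^2}{1-\theta^2}\Big]>0.$$

*(b) In symmetric markets with fixed $\theta$ and $\Sigma=\sigma^2I$,*
$$\lim_{n\to\infty}n^2\mathcal I_i=\frac{\theta^4(5-4\theta)}{32(1-\theta)^3}.$$

**Proof.** (a) We have $(G\varepsilon)_i=z(z\varepsilon_i+M_{ij}\varepsilon_j)/(z^2-\theta^2/4)$, and hence
$$f_i=\frac{(\omega^2+1/4)(\omega^2+a_i^2/4)}{(\omega^2+(1-\theta)^2/4)(\omega^2+(1+\theta)^2/4)}.$$
Therefore
$$\int(f_i-1)=\frac\pi4\Big(a_i^2-2-\theta^2+\frac{a_i^2}{1-\theta^2}\Big),\qquad\int\log f_i=\pi(a_i-1).$$
Substitution in (4) gives the formula. Its two squares cannot both vanish.

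(b) The eigenvalues of $M$ are $\lambda:=\theta/2$ and, with multiplicity $n-1$, $-\lambda/(n-1)$. By symmetry, $f_i$ is the average of the numbers $|z|^2/|z-\lambda_r|^2$. Thus
$$n(f_i-1)\to\lambda\Big[\frac{1-\lambda}{\omega^2+c^2}-\frac1{\omega^2+1/4}\Big],\qquad c:=\tfrac12-\lambda,$$
and $n|f_i-1|$ is bounded by a constant multiple of $1/(1+\omega^2)$. Dominated convergence gives
$$n^2\mathcal I_i\to\frac{\lambda^2}8\Big[\frac{(1-\lambda)^2}{2c^3}-\frac4c+4\Big]=\frac{\lambda^4(8c+1)}{16c^3}.\qquad\square$$

A duopolist with known slope can therefore always discover its error eventually. In the markets of part (b), the exponent of the detection time grows like $n^2$, although the total cross-price effect stays fixed.

### 4.3 The Case with Known Intercept

In every duopoly and every symmetric market,
$$L=\kappa(\mathbf 1l^\top-I) \tag{9}$$
for some $\kappa>0$ and some positive probability vector $l$. In a duopoly, $\kappa=L_{12}+L_{21}$ and $l=(L_{21},L_{12})/\kappa$. In a symmetric market, $l=\mathbf 1/n$ and $\kappa=n\theta/((n-1)(1-\theta))$. Let $\tilde\varepsilon_i:=\varepsilon_i/\beta_{i,0}$.

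**Proposition 2.** *Suppose that the sellers use (2) and that (9) holds. Then*
$$\mathcal I_i=\frac{(a_i-\frac12-\kappa)^2}{2+4\kappa},\qquad\text{where }a_i:=\sqrt{\frac{\operatorname{Var}(\tilde\varepsilon_i/2+\kappa\,l^\top\tilde\varepsilon)}{\operatorname{Var}\tilde\varepsilon_i}}.$$

**Proof.** The similarity between $M$ and $L$ gives
$$f_i(\omega)=\mathbb E\big|\big((I-L/z)^{-1}\tilde\varepsilon\big)_i\big|^2\big/\operatorname{Var}\tilde\varepsilon_i. \tag{10}$$
By (9), $(I-L/z)^{-1}=(zI+\kappa\mathbf 1l^\top)/(z+\kappa)$. Hence $f_i=(\omega^2+a_i^2)/(\omega^2+(\frac12+\kappa)^2)$, and (8) applies. □

In the example of CHK, $\kappa=3$ and $a_i=5/2$, so $\mathcal I_i=1/14$.

Call seller $i$ *blind* if $\mathcal I_i=0$. By Theorem 1, this holds exactly when the law of its infinite record is equivalent to that of a true monopolist with parameter $\alpha_i^\infty$.

**Theorem 3.** *Suppose that the sellers use (2), under the assumptions of Section 2.*

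*(a) Consider a symmetric market with any $n\ge2$ and $\theta\in(0,1)$. Suppose that the shocks are independent, that $\sigma_2=\dots=\sigma_n$, and that*
$$\frac{\sigma_1^2}{\sigma_2^2}=n^2-n+1+(n-1)^2\,\frac{1-\theta}\theta.$$
*Then prices converge with probability one to the cooperative solution, and sellers $2,\dots,n$ are all blind.*

*(b) In any duopoly, fix the demand coefficients, the noise correlation $\rho\in(-1,1)$, and a seller $i$ with competitor $j$. Exactly one value of $\sigma_j/\sigma_i$ makes seller $i$ blind.*

*(c) In every market, a seller that maximizes $\sigma_i/\beta_{i,0}$ is not blind. Thus at most $n-1$ sellers are blind.*

**Proof.** (a) Here $B$ is symmetric and negative definite, and the equations defining $p^\infty$ are the first order conditions for maximum total revenue. Convergence follows from Lemma 1. In Proposition 2,
$$a_i^2=\frac14+\frac\kappa n+\frac{\kappa^2}{n^2}\sum_j\frac{\sigma_j^2}{\sigma_i^2}.$$
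This equals $(\frac12+\kappa)^2$ exactly when $\sum_j\sigma_j^2/\sigma_i^2=n^2+n(n-1)/\kappa$. For $i\ge2$, that is the stated condition.

(b) Let $v:=(\sigma_j/\beta_{j,0})/(\sigma_i/\beta_{i,0})$. The equation $a_i=\frac12+\kappa$ becomes
$$L_{ij}v^2+\rho(1+2L_{ji})v-(L_{ij}+1+2L_{ji})=0,$$
which has exactly one positive root.

(c) Formula (10) does not require (9). At $\omega=0$, the matrix $(I-2L)^{-1}$ is stochastic with positive entries, because $L$ is an irreducible generator. The variables $\tilde\varepsilon_j$ are linearly independent. By the strict triangle inequality, the standard deviation of $((I-2L)^{-1}\tilde\varepsilon)_i$ is less than $\max_j\sigma_j/\beta_{j,0}$. Hence $f_i(0)<1$ for a maximizing seller, and $\mathcal I_i>0$. □

To see the mechanism, take the demand coefficients of CHK's example, with independent shocks and $\sigma_1^2/\sigma_2^2=11/3$. The limit prices are 75% above the Nash prices, and
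$$\xi_2^{k+1}=0.6\,(p_1^k-p_2^k)+\varepsilon_2^{k+1}.$$
A favorable shock leads seller 2 to raise its price, which depresses its later residuals. The competitor's shocks produce slow movements in $p_1^k-p_2^k$, which add positive serial correlation. At the ratio $11/3$, the two effects cancel to leading order at every lag. What remains carries only a finite amount of information over the infinite horizon.

## 5 Concluding Remarks

For the two learning rules studied here, with normal noise, demand consistency can be strengthened to equivalence with the limit monopoly model exactly when $\mathcal I_i=0$. Otherwise the model can be refuted, and $1/\mathcal I_i$ is the best possible exponent. Blindness requires special noise variances. However, $\mathcal I_i$ vanishes quadratically near those variances in Proposition 2, so nearby markets have very large exponents.

The results have several limitations. The exponents are asymptotic, and the first few periods may be informative if initial prices are far from their limits relative to the noise. Normality is used throughout. The sellers do not experiment, and under (2) deliberate price changes would expose the wrong slope directly. Finally, we have not treated the third setting of CHK, in which both slope and intercept are estimated.

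## Appendix

Constants $C$ may change from line to line. We repeatedly use the following bound. If $N_t\to N$ and $\mu>0$ exceeds the real parts of the eigenvalues of $N$, then
$$\Big\|\Big(I+\frac{N_{k-1}}{k-1}\Big)\cdots\Big(I+\frac{N_j}j\Big)\Big\|\le C(k/j)^\mu,\qquad1\le j\le k. \tag{A–1}$$
Indeed, in a suitable inner product norm, $\|I+N_t/t\|\le1+\mu/t$ for all large $t$. Applying (A–1) to (5) with $\mu<1/2$ gives
$$\mathbb E_Q\|S^k\|^2=O(k),\qquad\mathbb E_Q\|\xi^k\|^2=O(1). \tag{A–2}$$

**Lemma A–1.** *Under $P$, $\mathbb E\|p^k-p^\infty\|^2=O(k^{-1}\log k)$.*

**Proof.** We construct $V^k\ge c\|p^k-p^\infty\|^2$, with $c>0$, such that
$$\mathbb EV^{k+1}\le\Big(1-\frac1{k+1}+\frac C{(k+1)^2}\Big)\mathbb EV^k+\frac C{(k+1)^2}. \tag{A–3}$$
This gives $k\,\mathbb EV^k=O(\log k)$.

Both rules take a step of size $1/(k+1)$ and then project. By Taylor's inequality, (A–3) holds if $V$ has a Lipschitz gradient and three conditions are met: projection does not increase $V$; the derivative of $V$ along the expected direction is at most $-V$; and the direction has conditional second moment at most $C(1+V)$.

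*Known slope.* The error $e:=\widehat\alpha-\alpha^\infty$ moves in direction $Me-e+\varepsilon$. Let $l,r>0$ be left and right Perron vectors of $M$, with root $\lambda<1/2$. Put $V:=\sum_il_ie_i^2/r_i$. Then
$$\sum_{i,j}l_iM_{ij}r_j\,\frac{e_i}{r_i}\frac{e_j}{r_j}\le\frac12\sum_{i,j}l_iM_{ij}r_j\Big(\frac{e_i^2}{r_i^2}+\frac{e_j^2}{r_j^2}\Big)=\lambda V.$$
The derivative is therefore at most $2(\lambda-1)V\le-V$. The other conditions are immediate.

*Known intercept.* Let $u_i^k:=-\widehat\alpha_i^k/s_i=p_i^\infty/p_i^k$, $\underline u_i:=b_i/s_i<1$, and $\zeta_i^k:=2\xi_i^k/\beta_{i,0}$. Then (2) becomes
$$(k+1)u_i^{k+1}=\max\big\{(k+1)\underline u_i,\ ku_i^k+1-u_i^k\zeta_i^{k+1}\big\}. \tag{A–4}$$
The direction is $1-u_i-u_i\zeta_i$, where (3) gives
$$\zeta_i=\sum_{j\ne i}L_{ij}(1/u_j-1/u_i)+2\varepsilon_i/\beta_{i,0}.$$

Let $l$ be the stationary distribution of $L$. Put $V:=\sum_il_i\chi(u_i)$, where $\chi(u):=(u^2-1)/2-\log u$, continued along its tangent for $u<\min_i\underline u_i$. The function $\chi$ is convex, has a Lipschitz derivative, and decreases on $(-\infty,1]$. Hence projection does not increase $V$. Also $\chi(u_i)\ge(u_i-1)^2/2$ and $u_i\ge\underline u_i$. These facts give the second moment condition and the lower bound on $V$.

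Since $u\chi'(u)=u^2-1$, the derivative along the expected direction is
$$\sum_il_i\chi'(u_i)(1-u_i)+\sum_{i\ne j}l_iL_{ij}(1-u_i^2)\Big(\frac1{u_j}-\frac1{u_i}\Big).$$
The first sum is at most $-V$ by convexity of $\chi$. Convexity of $y+1/y$, applied at $y=1/u_i$, gives
$$(1-u_i^2)(1/u_j-1/u_i)\le(u_j+1/u_j)-(u_i+1/u_i).$$
Because $l^\top L=0$, the second sum is at most zero. □

The next lemma is deterministic. It treats a seller's prices as functions of its residuals.

**Lemma A–2.** *If $\|\xi^k\|\le Kk^{1/10}$ and $\|S^k\|\le Kk^{3/5}$ for all $k\ge1$, then*
$$|p_i^k-p_i^\infty-w_iS_i^k/k|\le C_Kk^{-4/5}\qquad(k\ge1).$$
*In the setting of Theorem 2, $C_K$ can be chosen independently of small $\theta$.*

**Proof.** We omit the index $i$.

Under (1), $U_k:=k\widehat\alpha^k=2skp^k$ satisfies $U_0=0$ and $U_{k+1}=\max\{0,U_k+\alpha^\infty+\xi^{k+1}\}$. Therefore
$$U_k=k\alpha^\infty+S^k-\min_{0\le j\le k}(j\alpha^\infty+S^j).$$
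Since $\alpha^\infty>0$, the last term is bounded in terms of $K$. This proves the claim.

Under (2), summation by parts gives $\sum_{j\ge k}\zeta^{j+1}/j=O(k^{-2/5})$. Also $\sum_{j\ge k}(\zeta^{j+1}/j)^2=O(k^{-4/5})$. Thus, for all large $k$,
$$\Pi_k:=\prod_{j\ge k}(1-\zeta^{j+1}/j)=1+O(k^{-2/5})>0.$$
By (A–4), $U_k:=ku^k\Pi_k$ satisfies
$$U_{k+1}=\max\{(k+1)\underline u\,\Pi_{k+1},\ U_k+\Pi_{k+1}\}.$$
It follows that $U_k\ge k-O(k^{3/5})$. Since $\underline u<1$, projection stops after a time bounded in terms of $K$. Up to that time, (A–4) bounds $u^k$ in terms of $K$. Consequently $u^k=1+O(k^{-2/5})$.

After projection stops,
$$\log u^{k+1}-\log u^k=\log\Big(1+\frac{1/u^k-1-\zeta^{k+1}}{k+1}\Big)=\frac{-\log u^k-\zeta^{k+1}}{k+1}+O(k^{-9/5}).$$
Multiplying by $k+1$ and summing gives $\log u^k=-2S^k/(\beta_0k)+O(k^{-4/5})$. The claim follows from $p^k=p^\infty/u^k$ and $2p^\infty/\beta_0=w$.

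As $\theta\downarrow0$, the numbers $s$ and $p^\infty$ have positive limits, and $\underline u$ has a limit below one. All constants are therefore uniform. □

**Proof of Lemma 1.** Let $K$ be the smallest constant for which the hypothesis of Lemma A–2 holds. Under $Q$, (A–2) and normal tail bounds show that $K$ is finite with probability one. They also show that its distribution is tight, uniformly in small $\theta$.

Under $P$, Lemma A–1 shows that both
$$\sum_kk^{-3/5}\|p^k-p^\infty\|\qquad\text{and}\qquad\sum_kk^{-1/5}\|p^k-p^\infty\|^2$$
have finite means. Kronecker's lemma, (3), and normal tail bounds then give $K<\infty$ with probability one. In particular, $p^k\to p^\infty$ by Lemma A–2.

Under both laws, $\xi^{k+1}$ is conditionally normal with covariance $\Sigma$. The accumulated squared difference between the standardized conditional means is
$$D_k:=\sum_{j=0}^k\big\|\Sigma^{-1/2}(B+\operatorname{diag}s)\big(p^j-p^\infty-(\operatorname{diag}w)S^j/j\big)\big\|^2,$$
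where $S^0/0:=0$. Lemma A–2 shows that $D_\infty<\infty$ with probability one under both laws.

Fix $t>0$. Let $\tilde P$ use the conditional law of $P$ for $\xi^{k+1}$ when $D_k\le t$, and that of $Q$ otherwise. By the chain rule, the relative entropy between $\tilde P$ and $Q$ is at most $t/2$ in either direction. Hence they are equivalent, and their total variation distance is at most $\sqrt t/2$.

The laws $P$ and $\tilde P$ agree on subsets of $\{D_\infty\le t\}$. Letting $t\to\infty$ proves that $P$ and $Q$ are equivalent. Moreover,
$$\sup_E|P(E)-Q(E)|\le\tilde P(D_\infty>t)+\sqrt t/2\le Q(D_\infty>t)+\sqrt t.$$
In the setting of Theorem 2, $B+\operatorname{diag}s=O(\theta)$. Thus $D_\infty\to0$ in $Q$-probability, by Lemma A–2 and tightness of $K$. Let $\theta\downarrow0$ and then $t\downarrow0$. □

**Proof of Lemma 2.** All expectations are under $Q$. List the sellers in $J$ first. Choose a matrix $U$ with $U\Sigma U^\top=I$ whose first block row is $(\Sigma_J^{-1/2},0)$. Write
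$$US^k=\begin{pmatrix}X^k\\Y^k\end{pmatrix},\qquad N:=UMU^{-1}=\begin{pmatrix}N_{11}&N_{12}\\N_{21}&N_{22}\end{pmatrix},\qquad E:=(I,0),\qquad h:=EN.$$
Then $X^k=x^1+\dots+x^k$ is observed and $Y^k$ is hidden. If $J$ contains all sellers, the hidden blocks are empty and Step 2 is unnecessary.

*Step 1: the filter.* Given $x^1,\dots,x^k$, the vector $Y^k$ is normal with mean $\widehat Y^k$ and covariance $k\Omega_k$. Put $Z^k:=(X^k,\widehat Y^k)$, $m^k:=hZ^k/k$, and $m^0:=0$. Normal conditioning gives
$$x^{k+1}=m^k+\nu^{k+1},\qquad Z^{k+1}=(I+N/k)Z^k+g_k\nu^{k+1},\qquad Z^1=g_0\nu^1. \tag{A–5}$$
The innovations $\nu^{k+1}$ are independent $N(0,R_k)$ vectors. Here $R_0=I$, $g_0=E^\top$, $\Omega_1=I$, and for $k\ge1$,
$$R_k=I+\frac{N_{12}\Omega_kN_{12}^\top}k,\qquad g_k=\begin{pmatrix}I\\(I+N_{22}/k)\Omega_kN_{12}^\top R_k^{-1}\end{pmatrix},$$
$$\Omega_{k+1}=F_k(\Omega_k):=\frac{k(I+N_{22}/k)\big(\Omega_k^{-1}+N_{12}^\top N_{12}/k\big)^{-1}(I+N_{22}/k)^\top+I}{k+1}.$$

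*Step 2: its limit.* We use the following standard theorem (Kailath et al. 2000, Appendix E). Suppose that no eigenvector of $A$ whose eigenvalue has nonnegative real part lies in $\ker H$. Then
$$A\Omega+\Omega A^\top-\Omega H^\top H\Omega+I=0 \tag{A–6}$$
has a positive definite solution for which all eigenvalues of $A-\Omega H^\top H$ have negative real parts.

The theorem applies to $A=N_{22}-I/2$ and $H=N_{12}$. Indeed, an eigenvector $y$ of $N_{22}$ in $\ker N_{12}$ gives an eigenvector $(0,y)$ of $N$, so its eigenvalue has real part below $1/2$.

Expanding $F_k$ and using (A–6) gives $F_k(\Omega)=\Omega+O(k^{-2})$. The map $F_k$ is increasing in the positive semidefinite order. Its formula also shows that
$$F_k(c\Omega)\preceq cF_k(\Omega)-\frac{c-1}{k+1}I\qquad(c\ge1),$$
with the reverse inequality for $0\le c\le1$, where $F_k(0):=I/(k+1)$.

Let $t_k\ge0$ be the least number with $(1-t_k)\Omega\preceq\Omega_k\preceq(1+t_k)\Omega$. Choose $q\in(0,1)$ with $q\Omega\preceq I$. Taking $c=1+t_k$ and $c=\max\{1-t_k,0\}$ gives
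$$t_{k+1}\le\Big(1-\frac q{k+1}+\frac C{k^2}\Big)t_k+\frac C{k^2}.$$
Hence $\Omega_k=\Omega+O(k^{-q})$.

*Step 3: the size of the predictions.* Put $\bar\Omega:=\operatorname{diag}(0,\Omega)$ and $g:=E^\top+\bar\Omega h^\top$, so that $g_k=g+O(k^{-q})$. The matrix $N-gh$ is block triangular, with diagonal blocks $0$ and $N_{22}-\Omega N_{12}^\top N_{12}$. We may therefore fix $\mu\in(0,1/2)$ above the real parts of the eigenvalues of both $N$ and $N-gh$. Decrease $q$ so that $q<1-2\mu$.

Let
$$\Gamma:=\int_0^\infty e^{t(N-I/2)}gg^\top e^{t(N-I/2)^\top}dt,$$
which satisfies $N\Gamma+\Gamma N^\top+gg^\top=\Gamma$. By (A–5), the matrix $\Delta_k:=\operatorname{Cov}Z^k-k\Gamma$ satisfies
$$\Delta_{k+1}=(I+N/k)\Delta_k(I+N/k)^\top+O(k^{-q}).$$
It follows from (A–1) that $\Delta_k=O(k^{1-q})$. Thus
$$\mathbb E\|m^k\|^2=\operatorname{tr}(h\Gamma h^\top)/k+O(\|h\|^2k^{-1-q}). \tag{A–7}$$

*Step 4: the constant.* Let $\Phi:=h(zI-N)^{-1}$ and $W:=I+\Phi g$. On the line $\operatorname{Re}z=1/2$ we have $f_J=(E+\Phi)(E+\Phi)^*$. Checking blocks and using (A–6) gives
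$$I-gg^\top=(zI-N)\bar\Omega+\bar\Omega(zI-N)^*.$$
Consequently
$$f_J-WW^*=\Phi(I-gg^\top)\Phi^*-\Phi\bar\Omega h^\top-h\bar\Omega\Phi^*=0.$$

Next, $\det W=\det(zI-N+gh)/\det(zI-N)$ has no zeros or poles in $\operatorname{Re}z\ge1/2$. With the branch of the logarithm that vanishes at infinity, $\operatorname{tr}(W-I)-\log\det W$ is analytic there and is $O(|z|^{-2})$. By Cauchy's theorem, its integral along the line is zero. Writing $\|\cdot\|_F$ for the Frobenius norm, we also have
$$\operatorname{tr}f_J-|J|-\log\det f_J=\|W-I\|_F^2+2\operatorname{Re}\big[\operatorname{tr}(W-I)-\log\det W\big].$$
Plancherel's theorem now gives
$$\mathcal I_J=\frac1{4\pi}\int\|W-I\|_F^2\,d\omega=\tfrac12\operatorname{tr}(h\Gamma h^\top). \tag{A–8}$$

*Step 5: fluctuations.* Call a strictly lower triangular block array *admissible* if its $(k+1,j)$ block is $O(k^{-1}(k/j)^\mu)$. Let $A$ be its first $T$ block rows and columns. Direct summation gives $\|A\|_F^2=O(\log T)$. Its operator norm is bounded in $T$ by Schur's test, because
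$$\sum_{j\le k}k^{-1}(k/j)^\mu j^{-1/2}\le Ck^{-1/2},\qquad\sum_{k\ge j}k^{-1}(k/j)^\mu k^{-1/2}\le Cj^{-1/2}.$$
Hence a centered normal vector $y$ with covariance at most $c_0I$ satisfies
$$\mathbb E\|Ay\|^2\le c_0\|A\|_F^2,\qquad\operatorname{Var}\|Ay\|^2\le2c_0^2\|A\|^2\|A\|_F^2=O(\log T). \tag{A–9}$$
The same bounds hold for $A^\top$.

By (A–1) and (A–5), $m:=(m^0,\dots,m^{T-1})$ is the image of $\nu$ under an admissible array. Thus $\operatorname{Var}\|m\|^2=O(\log T)$, and the covariance of $x=\nu+m$ is bounded uniformly in $T$. Finally,
$$\Lambda_T=\langle m,\nu\rangle+\frac12\|m\|^2+\frac12\sum_{k<T}\Big[(\nu^{k+1})^\top(I-R_k^{-1})\nu^{k+1}-\log\det R_k\Big].$$
The first term is a centered martingale with variance $O(\log T)$. The bracketed terms are independent. They vanish for $k=0$, and for $k\ge1$ have means and variances $O(\|h\|^4k^{-2})$. Together with (A–7) and (A–8), this gives
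$$\mathbb E\Lambda_T=\mathcal I_J\log T+O(\|h\|^2),\qquad\operatorname{Var}\Lambda_T=O(\log T).$$

In the setting of Theorem 2, $N=O(\theta)$. Equation (A–6) gives $\|\Omega\|\le(1-2\|N_{22}\|)^{-1}$ and then $\Omega\to I$. We can therefore take $\mu=q=1/4$, with all constants uniform in small $\theta$. Since $h=O(\theta)$, the last assertion follows. □

**Proof of Lemma 3.** Substituting $\nu^{k+1}=x^{k+1}-hZ^k/k$ in (A–5) gives
$$m^k=\frac1k\sum_{j\le k}\psi_{k,j}x^j,\qquad\psi_{k,j}:=h\Big(I+\frac{N-g_{k-1}h}{k-1}\Big)\cdots\Big(I+\frac{N-g_jh}j\Big)g_{j-1}.$$
By (A–1), $\|\psi_{k,j}\|\le C(k/j)^\mu$. Thus $m=Ax$ for an admissible $A$. Since $g_k\to g$, for each $t\in(0,1)$ we have
$$\psi_{k,\lceil tk\rceil}\to\psi(t):=h\,t^{-(N-gh)}g.$$
This convergence is dominated by $Ct^{-\mu}\in L^2(0,1)$. Hence, for every polynomial $\varphi$,
$$\frac{\|A_\varphi-A\|_F^2}{\log T}\to\int_0^1\|\varphi(t)-\psi(t)\|_F^2\,dt.$$

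Let $c_0I$ bound the covariance of $x$. Choose $\varphi$ with rational coefficients so that the integral is less than $\eta/c_0$. We have
$$\ell_T^\varphi(x)=\langle A_\varphi x,\nu\rangle+\tfrac12\|m\|^2-\tfrac12\|(A_\varphi-A)x\|^2.$$
The array $A_\varphi$ is admissible, so the first term is a centered martingale with variance $O(\log T)$. The second term, divided by $\log T$, converges in probability to $\mathcal I_J$. By (A–9), the subtracted term is at most $(\eta/2)\log T$ with probability tending to one.

Finally, for $\|y\|\le c$, expansion of the quadratic gives
$$|\ell_T^\varphi(x+y)-\ell_T^\varphi(x)|\le C\big(1+\|A_\varphi x\|+\|A_\varphi^\top x\|\big).$$
By (A–9), the right side is $O(\sqrt{\log T})$ in probability. The lemma follows. □
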